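# A Simpler Proof of Han's Time Bound for Integral Maximum Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a network with $n$ vertices, $m$ arcs, no parallel arcs, and capacities in $\{1,\dots,U\}$. We give an elementary proof that a maximum flow can be computed deterministically in time
$$O\big(\min(m^{1/2}(m+nm^{1/4}),\ n^{2/3}(m+n^{2/3}m^{1/2}),\ m^{3/2}\log m,\ n^{2/3}m\log m)\,\log U\big).$$
This is Han's bound with the $\log m$ removed from its first two terms. In particular the time is $O(n^{2/3}m\log U)$ for all $m\ge n^{4/3}$. The proof includes everything it needs from the Goldberg–Rao framework. It uses neither balanced search trees nor Sleator–Tarjan dynamic trees.

Keywords: Algorithms, maximum flow, blocking flow, path splitting.

## 1 Introduction

We study maximum flows in directed networks with integral capacities at most $U$ and no parallel arcs. Goldberg and Rao [7] solved this problem in $O(\min(m^{1/2},n^{2/3})\,m\log(n^2/m)\log U)$ time. Han [8, Theorem 4] changed their blocking flow routine and obtained
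$$O\big(\min(m^{1/2}(m+nm^{1/4}\log m),\ n^{2/3}(m+n^{2/3}m^{1/2}\log m),\ m^{3/2}\log m,\ n^{2/3}m\log m)\log U\big).$$
This saves the factor $\log(n^2/m)$ when $m\ge n^{4/3}\log^2m$. His proof takes the analysis in [7] as given and adds a Union-Split-Find structure built on B-trees. It bounds the work by charging operations to branches of the search and solving a constrained maximization problem.

Much faster algorithms are now known. For polynomially bounded capacities $m^{1+o(1)}$ time suffices [2][10], even deterministically [1], and a recent preprint gives near-linear expected time [16]. These results rest on far heavier machinery. Our aim is a short proof of Han's bound.

The main step concerns arcs too large to be saturated. Whenever an augmenting path uses two of them in a row, we add a shortcut over the pair. Counting short and long shortcuts then gives the first two terms of the bound, without $\log m$. The last two terms already follow from [7], and we reprove them with linked lists. We also shorten the framework. It computes no distances and has no special arcs, and one invariant replaces the theorem that blocking flows increase the distance.

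Several ingredients come from earlier work.

- The capacity thresholds, the contraction of components and the routing inside them are due to Goldberg and Rao [7]; Tarjan [13] gives another version. The counting of arcs in level cuts is classical [4].
- The search is Dinic's [3]. From Han [8] we take rounding capacities to a common unit, skipping large arcs by means of a forest, and counting vertex pairs that can be joined only once.
- Our shortcut rule is path splitting [14], with old pointers kept on stacks as in set union with backtracking [15]. The count follows the known $O(n\sqrt g)$ bound on the number of arcs used by an acyclic integral flow of value $g$ in a simple graph [5][9].
- The partition by rank in Lemma 1 is a variant of heavy paths [11] that has been used for mergeable trees [6].

Section 2 fixes notation. Section 3 computes blocking flows, section 4 proves the framework, and section 5 puts the two together. Section 6 concludes.

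## 2 Preliminaries

The network has source $s$ and sink $t\ne s$. Opposite arcs are allowed. We discard loops and isolated vertices, so $n\le 2m$. Arithmetic on $O(\log(nU))$-bit integers takes constant time, and logarithms in time bounds are taken to be at least 1.

All flows are integral. If $v$ and $w$ are joined by an arc in either direction, $r(v,w)$ denotes the residual capacity from $v$ to $w$. Thus $0\le r(v,w)\le 2U$. The pair $(v,w)$ is a *residual arc* if $r(v,w)>0$.

A *cut* is a vertex set containing $s$ but not $t$. At most $m$ residual arcs leave a cut. The *gap* is the maximum flow value minus the current flow value. We use two textbook facts.

1. The gap is at most the total residual capacity leaving any cut. If the gap is positive, an augmenting path exists and can be found in $O(m)$ time.
2. Strongly connected components, and a topological order of them, can be found in linear time [12].

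Throughout, $\Lambda$ is either $\lceil m^{1/2}\rceil$ or $\lceil n^{2/3}\rceil$. Everything below holds for both choices.

## 3 Blocking Flows with Free Arcs

In this section $H$ is an acyclic network with at most $n$ vertices and $2m$ arcs, possibly parallel. Each arc is either *free*, with infinite capacity, or *bounded*, with a positive integral capacity. No path contains more than $\Lambda$ bounded arcs.

Let $g$ be a positive integer. A *$g$-blocking flow* is a feasible flow that is a sum of $h\le g$ unit flows along $s$–$t$ paths. If $h<g$, it must come with a cut $D$ such that every arc leaving $D$ is saturated. We output only $h$, $D$ and the flow on each arc.

**The search.** Each vertex keeps its outgoing arcs on a stack. We grow a path from $s$. When the path ends at $v\neq t$, we pop the stack of $v$ as long as its top arc is saturated or leads to a dead vertex. If an arc remains, we advance along the top arc. Otherwise $v$ becomes *dead* and we retreat one step. When the path reaches $t$, we call it *successful*, send one unit along it, and start again from $s$.

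We stop after $g$ successful paths or when $s$ dies. In the second case the dead vertices form the required cut $D$, since every arc out of a dead vertex has been popped.

Every advance is either undone by a death or lies on a successful path. So the time is linear in the number of vertices and arcs plus the total length of the successful paths.

**Shortcuts.** We add one rule.

> After a successful path, for every two consecutive free arcs $(v,w),(w,x)$ on it, push a new free arc $(v,x)$ on the stack of $v$.

The new arc is a *shortcut*. It remembers the two arcs it was made from, which may be shortcuts themselves. Shortcuts respect every topological order of $H$, and paths still have at most $\Lambda$ bounded arcs. At the end we go through the shortcuts from newest to oldest and move the flow of each onto its two arcs. This gives a $g$-blocking flow in $H$.

**Theorem 1:** A $g$-blocking flow in $H$ can be found in $O(m+g\Lambda+n\sqrt g)$ time.

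**Proof:** Number the vertices in topological order, and call $x-v$ the *span* of an arc $(v,x)$.

No pair $(v,x)$ receives a shortcut twice. Indeed, each shortcut is pushed directly on an arc with a smaller head. So while a shortcut $(v,x)$ is on the stack, every new shortcut from $v$ has a head larger than $x$. It is popped only after $x$ dies, and then no later path visits $x$.

Hence at most $n\sqrt g$ shortcuts have span at most $\sqrt g$. The spans of the shortcuts made from one path sum to at most $2n$, so at most $2n/\sqrt g$ of them have a larger span. There are at most $g$ successful paths, and therefore at most $3n\sqrt g$ shortcuts in all.

A successful path consists of at most $\Lambda$ bounded arcs and at most $\Lambda+1$ runs of free arcs. A run of $k$ arcs makes $k-1$ shortcuts. So the successful paths have total length at most $g(2\Lambda+1)+3n\sqrt g$. □

For sparse networks we need a second bound, Theorem 2 below. It also follows from Sleator and Tarjan's $O(m\log n)$ algorithm for blocking flows in acyclic networks [11], so a reader who accepts that result may go on to section 4. We give a direct proof.

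Consider a rooted forest that starts as $n$ single vertices, each with a counter $X(v)=0$. We allow four operations.

- *root*$(v)$ returns the root of the tree containing $v$, and the counter of that root.
- *count*$(v)$ adds 1 to the counters of $v$ and all its proper ancestors.
- *link*$(v,w)$ makes the root $v$ a child of a vertex $w$ in another tree.
- *delete*$(v)$ removes the root $v$, so that its children become roots.

**Lemma 1:** Any $q$ of these operations take $O((n+q)\log n)$ time.

**Proof:** Let $S(v)$ be the size of the subtree of $v$, and call $\lfloor\log_2S(v)\rfloor$ the *rank* of $v$. Only roots are deleted, so the rank of a vertex never decreases. A vertex has at most one child of its own rank. The edges between vertices of equal rank therefore divide the vertices into paths, which we call *chains*. The path from any vertex to its root meets $O(\log n)$ chains.

Store a chain $v_1,\dots,v_k$, from bottom to top, as a doubly linked list. Each $v_i$ points to a header holding the two ends, the rank and $S(v_k)$. Each $v_i$ also stores $S(v_i)-S(v_{i-1})$, where $S(v_0)=0$. Store $X$ in the same way. In constant time we can then

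- jump from a vertex to the top of its chain;
- add a number to $S$ or $X$ on all of $v_i,\dots,v_k$;
- remove the top vertex and learn its values;
- insert a vertex with known values at either end.

So *root* and *count* take $O(\log n)$ time. A *delete* removes the top of a chain and clears the parent pointers of its children. We charge the latter to the links that set them.

For *link*$(v,w)$, add $S(v)$ to the sizes of $w$ and its ancestors, chain by chain. Call a vertex *promoted* if its rank grows. The promoted vertices form top segments of their old chains. We remove them and reinsert them as follows, where $\rho$ is the rank of $v$.

A proper ancestor of $v$ whose new rank is $\rho$ must be promoted, because its size grew by at least $2^\rho$. Insert these vertices, from the bottom up, at the top of the chain of $v$.

Every other promoted vertex $x$ has new rank above $\rho$. A child of $x$ with the same new rank is not $v$, so its old rank was at most that of $x$, and it too is promoted. Thus these vertices form bottom segments of their new chains. Take them from the top down. Insert each at the bottom of its parent's chain if it has a parent of equal rank, and otherwise start a new chain.

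A link therefore costs $O(\log n)$ plus a constant for each promotion. There are at most $n\log_2n$ promotions in all. □

**Theorem 2:** A $g$-blocking flow in $H$ can be found in $O((m+g\Lambda)\log n)$ time.

**Proof:** Run the search without shortcuts. When it first advances along a free arc $(v,w)$, call *link*$(v,w)$. This arc stays on top of the stack of $v$ until $w$ dies. So the search always walks from a vertex straight to its root, and only roots die. We skip these walks.

Store only the bounded arcs of the current path, and call $s$ and the heads of these arcs *entries*. The path ends at the root of the last entry. When this root dies we delete it. If it was the last entry itself, we also drop the last stored arc, or stop if it was $s$.

On reaching $t$, add one unit to each stored arc and call *count* on each entry. Then $X(v)$ is the number of units that have passed through $v$. The flow on a linked arc $(v,w)$ is the growth of $X(v)$ from just before the link to just after the deletion of $w$. At both moments $v$ is a root, so $X(v)$ can be read. At the end we delete all remaining vertices, roots first, to obtain the remaining flows.

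Each free arc is linked at most once. Each advance along a bounded arc is undone by a death or lies on a successful path, so there are at most $n+g\Lambda$ such advances. Hence we make $O(m+g\Lambda)$ forest operations, and Lemma 1 applies. □

## 4 Goldberg and Rao's Framework, Simplified

A *phase* has two positive integer parameters, $g$ and $\delta$. It changes the flow by multiples of $\delta$, and works with the current rounded residual capacities $c(v,w)=\lfloor r(v,w)/\delta\rfloor$. Each vertex has a label $d(v)$, set to 0 at the start of the phase. We maintain the invariant

$$\text{if } c(v,w)>0 \text{ and } d(v)>d(w), \text{ then } d(v)=d(w)+1 \text{ and } c(v,w)<4g. \tag{$*$}$$

The phase repeats the following *round* until $d(s)=\Lambda$.

1. Form a network with a free arc $(v,w)$ whenever $d(v)=d(w)$ and $c(v,w)\ge2g$, and a bounded arc of capacity $c(v,w)$ whenever $d(v)>d(w)$ and $c(v,w)>0$. Contract its strongly connected components to obtain $H$.
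2. Find a $g$-blocking flow in $H$, of value $h$. If $s$ and $t$ lie in one component, use the zero flow on $H$ and put $h=g$.
3. Extend the flow into the components. Flow entering a component is a supply, and flow leaving it is a demand. In addition $s$ supplies $h$ and $t$ demands $h$. In each component pick a vertex, collect the supplies there along a spanning in-tree, and send them to the demands along a spanning out-tree.
4. Augment the current flow by $\delta$ times this flow. If $h<g$, add 1 to the label of every vertex whose component is in $D$.

All labels stay between $d(t)=0$ and $d(s)\le\Lambda$. They are constant along free arcs and drop along bounded arcs. So components contain only free arcs, and $H$ satisfies the assumptions of section 3.

Each of the $h$ paths visits a component at most once, so the total supply of a component is at most $g$. Thus a free arc carries at most $2g$ units, and the augmentation is feasible. Step 3 takes one pass over each tree. Apart from step 2, a round takes $O(m)$ time.

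**Lemma 2:** A phase that starts with gap at most $10\Lambda g\delta$ has at most $11\Lambda$ rounds. Afterwards there is a cut such that all residual arcs leaving it have $r<4g\delta$, and at most $\Lambda$ of them have $r\ge\delta$.

**Proof:** A round with $h=g$ lowers the gap by $g\delta$, and any other round raises $d(s)$. This bounds the number of rounds.

Next we check $(*)$, which holds at the start. No flow is sent from a lower label to a higher one. So the augmentation does not increase $c(v,w)$ when $d(v)>d(w)$, and it preserves $(*)$. Raising the labels can violate $(*)$ only for a pair $(v,w)$ leaving $D$. Compare its labels before the raise.

- If $d(v)>d(w)$, then now $c(v,w)=0$, because all arcs of $H$ leaving $D$ were saturated.
- If $d(v)=d(w)$, then $(v,w)$ was not free, because a free arc cannot be saturated. So $c(v,w)$ was less than $2g$, and it has grown by at most $2g$.
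- If $d(v)<d(w)$, then $d(v)\le d(w)$ after the raise.

In each case $(*)$ holds.

At the end consider the cuts $\{v:d(v)\ge i\}$ for $i=1,\dots,\Lambda$. Let $k_i$ be the number of pairs with $c>0$ that leave the $i$-th cut. By $(*)$ these pairs go from label $i$ to label $i-1$ and have $r<4g\delta$. All other pairs leaving the cut have $r<\delta$. It remains to find an $i$ with $k_i\le\Lambda$.

If $\Lambda\ge m^{1/2}$, such an $i$ exists because $\sum_i k_i\le m$. If $\Lambda\ge n^{2/3}$, let $n_i$ be the number of vertices with label $i$. Some $i$ has $n_i+n_{i-1}\le 2n/\Lambda$, and then $k_i\le n_in_{i-1}\le(n/\Lambda)^2\le\Lambda$. □

## 5 Our Algorithm

Round $U$ up to a power of two. Since $\Lambda\le 2m$, there is a power of two $g_0\ge1$ with $m/\Lambda\le g_0\le2m/\Lambda$. Put $g_1=\min(g_0,U)$. Starting from the zero flow, we run three stages.

1. Run phases with $g=g_0$ and $\delta=U,U/2,\dots,1$.
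2. Run phases with $\delta=1$ and $g=g_1,g_1/2,\dots,1$.
3. Augment along paths until the flow is maximum.

**Theorem 3:** In a network with $n$ vertices, $m$ arcs, no parallel arcs, and capacities in $\{1,\dots,U\}$, a maximum flow can be computed deterministically in time
$$O\big(\min(m^{1/2}(m+nm^{1/4}),\ n^{2/3}(m+n^{2/3}m^{1/2}),\ m^{3/2}\log m,\ n^{2/3}m\log m)\,\log U\big).$$

**Proof:** We first show that every phase starts with gap at most $10\Lambda g\delta$. Initially the gap is at most $mU\le\Lambda g_0U$. After a phase of stage 1, the cut of Lemma 2 bounds it by
$$4\Lambda g_0\delta+m\delta\le 10\Lambda g_0(\delta/2),$$
as the next phase of that stage requires.

After any phase with $\delta=1$, at most $\Lambda$ residual arcs leave the cut, so the gap is at most $\Lambda\min(4g,2U)$. Hence stage 2 starts with gap at most $4\Lambda g_1$. Each of its phases leaves a gap of at most $8\Lambda(g/2)$, which suffices for the next. Stage 3 starts with gap at most $4\Lambda$ and takes $O(\Lambda m)$ time.

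There are at most $2\log_2U+2$ phases, and so $O(\Lambda\log U)$ rounds. In each round $g\Lambda\le 2m$. By Theorems 1 and 2 the total time is
$$O\big(\Lambda\,\min(m+n\sqrt{m/\Lambda},\ m\log m)\,\log U\big).$$
The choice $\Lambda=\lceil m^{1/2}\rceil$ gives the first and third terms, and $\Lambda=\lceil n^{2/3}\rceil$ gives the second and fourth. We run the variant with the smallest bound. □

Each term is at most the corresponding term of Han's bound, so his theorem follows. When $m\ge n^{4/3}$ we have $n^{2/3}\le m^{1/2}$, and the second term is at most $2n^{2/3}m$.

**Corollary:** For such networks with $m\ge n^{4/3}$, a maximum flow can be computed in $O(\min(m^{1/2},n^{2/3})\,m\log U)$ time.

## 6 Conclusion

The Corollary needs only the shortcut rule and the invariant $(*)$; it does not use Lemma 1 or Theorem 2. It covers the whole range in which $n^{2/3}\le m^{1/2}$. We do not know whether an equally elementary method gives $O(m^{3/2}\log U)$ time for all sparser networks.
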